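# Sparse Unbiased Bases: Optimal Density and Constructions in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A union of mutually unbiased bases (MUBs) has the least coherence possible for a union of orthonormal bases. The known sparse constructions give about $\sqrt d$ bases in dimension $d$. We show that for $d=2^n$ and $\sqrt{2d}\le k\le d/2$, the largest number of MUBs with at most $k$ nonzero entries per vector lies between $k/2$ and $2k$. It is $(1+o(1))k$ when $k=o(d)$ is a power of two. We then reach this trade-off in every large dimension, for a sequence of densities, with approximately unbiased bases. In particular, for every $\varepsilon>0$ and every large $d$, the space $\mathbb R^d$ has $c_\varepsilon d$ orthonormal bases whose cross inner products all have modulus $(1\pm\varepsilon)/\sqrt d$. This order of growth is best possible.

## I. Introduction

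Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Concatenating $Q$ orthonormal bases of $\mathbb F^d$ gives a unit norm tight frame. Its coherence is the largest modulus of a *cross* inner product, that is, one between vectors of different bases. For $Q\ge2$ it is at least $1/\sqrt d$. We use the following terms.

- A basis is *$k$-sparse* if each of its vectors has at most $k$ nonzero entries. The density of the frame is then at most $k/d$.
- The bases are *$\varepsilon$-unbiased* if $\big|d|\langle u,v\rangle|^2-1\big|\le\varepsilon$ for every cross pair $u,v$.
- They are *mutually unbiased* if this holds with $\varepsilon=0$.

Sasmal, Jampana and Sastry [1] sought frames that combine many bases, small coherence, low density and general size. They obtain $m^r$ bases of $\mathbb C^{mk}$ that are $k$-sparse and have coherence at most $r/k$, provided $k$ does not exceed any prime power factor of $m$. This bound equals $1/\sqrt d$ only for $r=1$ and $k=m$, where there are $\sqrt d$ bases.

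The design-based constructions of exact MUBs [2], [3] and of approximate sparse or real MUBs [4], [5] also give $O(\sqrt d)$ bases. Complete sets exist in $\mathbb C^d$ for prime powers $d$ [6], and in $\mathbb R^d$ for powers of four [7], but they are dense. Unless $d$ is sixteen times a square, $\mathbb R^d$ has at most three MUBs [8]. Approximate constructions with linearly many bases in general dimensions lose a constant or logarithmic factor in the coherence [9], [10].

We prove three results.

1. **Powers of two (Theorem IV.1).** If $d$ and $k$ are powers of two with $\sqrt d\le k\le d/2$, there are $k+1$ MUBs that are $k$-sparse. They can be taken real when $d$ is a square. No such family has more than $k(d-1)/(d-k)$ members.
2. **Every dimension, complex case (Theorem V.2).** For fixed $n\ge3$, there are $k=(1+o(1))d^{1-1/n}$ bases of $\mathbb C^d$ that are $k$-sparse and $o(1)$-unbiased.
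3. **Every dimension, real case (Theorem VI.5).** For $\varepsilon>0$ and $\sigma\in\{\frac23,\frac45,\frac67,\dots\}\cup\{1\}$, there are $\Omega(d^\sigma)$ bases of $\mathbb R^d$ that are $O(d^\sigma)$-sparse and $\varepsilon$-unbiased. For $0<\varepsilon<1$, the largest number of $\varepsilon$-unbiased bases of $\mathbb R^d$ is therefore $\Theta_\varepsilon(d)$.

The first construction interpolates between the nets of [1], [2] and the Kerdock sets of [7]. The real construction uses Gauss sums together with Spencer's theorem, a combination taken from Schmidt's work on Boolean functions [11].

Section II collects the results we quote, and Section III gives the upper bounds. Section IV treats prime power sizes. Sections V and VI treat general sizes.

## II. Basic Tools

Write $e_p(x)=e^{2\pi ix/p}$. Let $\psi$ be the canonical additive character of $\mathbb F_q$, where $q=p^f$. Multiplicative characters are extended by $\chi(0)=0$.

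**(T1) Gauss sums** [12]. For $\chi\ne1$ we have $\sum_x\chi(x)\psi(x\xi)=G(\chi)\bar\chi(\xi)$, with $|G(\chi)|=\sqrt q$ and $G(\bar\chi)=\chi(-1)\overline{G(\chi)}$. Lifting $\chi$ to $\mathbb F_{q^l}$ by the norm replaces $-G(\chi)$ by its $l$-th power. If $v\mid q-1$, there are a character $\chi$ of order $v$ and a valuation with $\mathrm{ord}(p)=1$ such that
$$\mathrm{ord}\,G(\chi^h)=\sum_{i=0}^{f-1}\{p^ih/v\}\qquad(v\nmid h).$$

**(T2) Weil's bound** [12] has the following consequence. Let $\chi$ be the quadratic character, and let $q$ be large in terms of $N$. For distinct $w_1,\dots,w_N\in\mathbb F_q$, the vector $(\chi(z+w_i))_i$ takes every value in $\{\pm1\}^N$ as $z$ varies.

**(T3) Spencer's theorem** [13]. If $A$ is a real $N\times J$ matrix with $J\le N$ and entries in $[-1,1]$, some $x\in\{\pm1\}^J$ has $\|Ax\|_\infty=O\big(\sqrt{J\log(2N/J)}\big)$.

**(T4) Freedman's inequality** [14]. Suppose a martingale has increments bounded by $L$ and total conditional variance at most $V$. With probability at least $1-D^{-10}$, it stays within $O(\sqrt{V\log D}+L\log D)$ of its initial value.

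We also use the prime number theorem in arithmetic progressions, with its classical error term, and the existence of a prime in $[x,x+O(x^{0.525})]$ [15].

## III. Bounds for a Concatenation of Orthonormal Bases

The exact case of the next theorem follows from the inequality of Wu, Yu and Mølmer [16]. We include the short proof.

**Theorem III.1.** *Let $B_1,\dots,B_Q$ be $\varepsilon$-unbiased bases of $\mathbb F^d$, and let $B_b$ be $k_b$-sparse. Then*
$$\sum_b\Big(\frac1{k_b}-\frac1d\Big)\le\begin{cases}1-1/d,&\varepsilon=0,\\ 1+Q\sqrt{\varepsilon/d},&\varepsilon>0.\end{cases}\tag{1}$$
*In particular, for $k<d$ there are at most $k(d-1)/(d-k)$ MUBs that are $k$-sparse.*

*Proof.* Fix a coordinate $i$ and put
$$A_b=\sum_{u\in B_b}|u_i|^2(uu^*-I/d),\qquad S_b=\sum_{u\in B_b}|u_i|^4-\frac1d,\qquad S=\sum_bS_b.$$
In the trace inner product, $\langle A_b,A_b\rangle=\langle A_b,e_ie_i^*-I/d\rangle=S_b$, and $\langle A_b,A_{b'}\rangle\le\varepsilon/d$ for $b\ne b'$. Cauchy–Schwarz gives
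$$S^2\le(1-1/d)(S+\varepsilon Q^2/d).$$
So $S$ is at most the right side of (1). Now average over $i$ and use $\sum_i|u_i|^4\ge1/k_b$. ∎

**Remark III.2.** Any $N$ unit vectors in $\mathbb R^d$ satisfy the classical inequality $\sum_{u,v}\langle u,v\rangle^4\ge3N^2/(d(d+2))$. For $\varepsilon$-unbiased bases, Parseval's identity shows that each $u$ contributes at most $1+Q(1+\varepsilon)/d$ to this sum. Hence, over $\mathbb R$ and for fixed $\varepsilon<1$,
$$Q\le(1+o(1))\,d/(2-\varepsilon).\tag{2}$$

## IV. Construction for Prime Power Sizes

In the unbiased case of [1], two supports meet in one point. Here they meet in an affine subspace, on which the phases form a nondegenerate Gauss sum.

### A. Powers of two

Let $d=2^n$ and $k=2^a$ with $n/2\le a<n$, and put $b=2a-n$. Then $0\le b\le a-1$. Identify $K=\mathbb F_k$ with $\mathbb F_2^a$ through a self-dual basis, which exists for every $a$. Thus $\mathrm{Tr}(xx')=x\cdot x'$, and $\mathrm{Tr}(x)$ is the parity of the Hamming weight $|x|$.

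Choose a function $g$ on $K$ and a $b$-dimensional subspace $V\subset K$ as follows.

- *Complex case.* Let $g(x)=i^{|x|}$, and let $V$ be spanned by the first $b$ basis vectors.
- *Real case, $n$ even.* Let $g(x)=(-1)^{\binom{|x|}2}$, and let $V$ consist of the even weight vectors on the first $b+1$ coordinates.

In both cases $\mathrm{Tr}(zz')$ is nondegenerate on $V$. In the real case this holds because $b+1$ is odd. Moreover,
$$g(x+x')=g(x)g(x')(-1)^{\mathrm{Tr}(xx')+\delta\,\mathrm{Tr}(x)\mathrm{Tr}(x')},\tag{3}$$
with $\delta=0$ in the complex case and $\delta=1$ in the real case.

The set $K\times K/V$ has $d$ elements and indexes our coordinates. For $u\in K$, let $B_u$ consist of the vectors
$$\phi_{u,c,\beta}(x,y)=k^{-1/2}\,\mathbf 1[y=ux+c]\,g(ux)(-1)^{\mathrm{Tr}(\beta x)},\qquad c\in K/V,\ \beta\in K.$$
Let $B_\infty$ consist of the normalized characters of $K/V$, each placed on one of the sets $\{x\}\times K/V$.

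**Theorem IV.1.** *These are $k+1$ MUBs. They are $k$-sparse and attain equality in (1).*

*Consequently, let $d=2^n$, with $n$ even if $\mathbb F=\mathbb R$, and let $k$ be any integer with $\sqrt{2d}\le k\le d/2$. The largest number of $k$-sparse MUBs of $\mathbb F^d$ lies between $k/2$ and $2k$. It is $(1+o(1))k$ if $k=o(d)$ is a power of two.*

*Proof.* Within one basis, supports are equal or disjoint, and orthogonality of characters gives orthonormality. A support from $B_\infty$ meets a support from $B_u$ in one point. The inner product therefore has modulus $k^{-1/2}(d/k)^{-1/2}=d^{-1/2}$.

Let $u\ne u'$. The common support of $\phi_{u,c,\beta}$ and $\phi_{u',c',\beta'}$ is parametrized by a coset $x_0+W$ of $W=(u+u')^{-1}V$. Their inner product is $k^{-1}\sum_{x\in x_0+W}f(x)$, where
$$f(x)=g(ux)\overline{g(u'x)}(-1)^{\mathrm{Tr}((\beta+\beta')x)}.$$
By (3) and the identity $u^2+u'^2=(u+u')^2$, we have $f(x+w)=f(x)f(w)(-1)^{E(x,w)}$, where
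$$E(x,w)=\mathrm{Tr}\big((u+u')^2xw\big)+\delta\big(\mathrm{Tr}(ux)\mathrm{Tr}(uw)+\mathrm{Tr}(u'x)\mathrm{Tr}(u'w)\big).$$
If $\delta=1$ then $V\subset\ker\mathrm{Tr}$, so $\mathrm{Tr}(uw)=\mathrm{Tr}(u'w)$ for $w\in W$. In both cases, then, multiplication by $u+u'$ carries $E|_{W\times W}$ to the trace form on $V$. Hence $E$ is nondegenerate on $W$, and
$$\Big|\sum_{x\in x_0+W}f(x)\Big|^2=\sum_{w\in W}f(w)\sum_{x\in x_0+W}(-1)^{E(x,w)}=2^b.$$
The inner product has modulus $2^{b/2-a}=d^{-1/2}$.

The basis $B_\infty$ is $(d/k)$-sparse, and $k(1/k-1/d)+(k/d-1/d)=1-1/d$. This is equality in (1). For general $k$, round down to a power of two and compare with Theorem III.1. ∎

### B. Odd prime powers

Let $q$ be odd and $n\ge2$. Let $K=\mathbb F_{q^n}$, with trace $T$ to $\mathbb F_q$, and fix $\lambda\in\mathbb F_q^*$. For each $w\in K$ with $T(w)=1$, form the basis
$$\phi^\lambda_{w,c,\beta}(x)=q^{-(n-1)/2}\,\mathbf 1[T(wx)=c]\;\psi\big(\lambda T(wx^2+\beta x)\big),\qquad x\in K.\tag{4}$$
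Here $c\in\mathbb F_q$, and $\beta$ runs over fixed representatives of $K/\mathbb F_qw$.

**Theorem IV.2.** *For each $\lambda$, (4) gives $q^{n-1}$ MUBs of $\mathbb C^{q^n}$ that are $q^{n-1}$-sparse. Supports from different bases share $q^{n-2}$ coordinates. If $n$ is odd and $q\equiv1\pmod4$, every cross pair satisfies*
$$\langle\phi^\lambda,\phi'^\lambda\rangle=\pm q^{-n/2}\chi(\lambda)\psi(\lambda j),\tag{5}$$
*where $\chi$ is the quadratic character. The sign and $j\in\mathbb F_q$ do not depend on $\lambda$.*

*Proof.* Orthonormality again follows from orthogonality of characters. Distinct $w,w'$ of trace one are linearly independent. So the supports meet in a coset of the $(n-2)$-dimensional space $W=\{x:T(wx)=T(w'x)=0\}$.

Suppose $x$ lies in the radical of $T((w-w')x^2)$ on $W$. Then $(w-w')x=aw+a'w'$ with $a,a'\in\mathbb F_q$. Applying $T$ gives $a+a'=0$, so $x=a$. Then $a=T(wx)=0$. The form is therefore nondegenerate.

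Diagonalizing it and completing squares gives the inner product as
$$\pm q^{-(n-1)}\big(\chi(\lambda)G(\chi)\big)^{n-2}\psi(\lambda j).$$
This has modulus $q^{-n/2}$. When $q\equiv1\pmod4$ we have $G(\chi)=\pm\sqrt q$, which gives (5). ∎

**Remark IV.3.** For $n=1$ we use instead the $q$ classical bases $q^{-1/2}\psi(\lambda(wx^2+\beta x))$ of [6]. They also satisfy (5).

## V. Construction for General Sizes: The Complex Case

We remove coordinates one at a time, repairing orthonormality without enlarging supports. A *block basis* is an orthonormal basis together with a partition of the coordinates, such that each vector is supported in one block.

**Lemma V.1.** *There are absolute constants $\tau_0,C>0$ with the following property. Take at most $D$ block bases of $\mathbb F^D$ such that*

1. *all entries have modulus at most $\alpha$;*
2. *all cross inner products have modulus at most $D^{-1/2}$;*
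3. *blocks from different bases share at most $\alpha^{-4}/D$ coordinates.*

*Suppose that*
$$\tau=\sqrt{h\log D/D}+\alpha^2\sqrt D\log D\le\tau_0.$$
*Then one can delete $h$ coordinates, delete $h$ vectors from each basis, and modify the other vectors within their blocks, to obtain orthonormal bases of $\mathbb F^{D-h}$. Entries change by at most $C\tau\alpha$, and cross inner products by at most $C\tau/\sqrt D$.*

*Proof.* Note that $D^{-1/2}\le\alpha\le\tau$ and $h\le D/2$. Perform the following step $h$ times. Stop early if an entry exceeds $2\alpha$ or a cross inner product exceeds $2/\sqrt D$ in modulus.

Choose $i$ uniformly among the $D'\ge D/2$ remaining coordinates. In each basis, select a vector $w$ from the block containing $i$. Write $w_i=t\zeta$ with $t\ge0$ and $|\zeta|=1$, taking $\zeta$ real if $\mathbb F=\mathbb R$. Independently for each basis, let
$$\xi=\begin{cases}\bar\zeta/(1-t)&\text{with probability }(1-t)/2,\\-\bar\zeta/(1+t)&\text{with probability }(1+t)/2.\end{cases}$$
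Then $\mathbb E\xi=0$ and $|\xi|=|1+\xi w_i|\le2$. Discard $w$, replace every other vector $u$ by $u+\xi u_iw$, and drop coordinate $i$.

Inside a basis, $\langle u,v\rangle$ changes by $u_i\bar v_i(|\xi|^2-|1+\xi w_i|^2)=0$. Vectors in other blocks have $u_i=0$ and do not change. So we again have block bases.

An entry $u_j$ changes by $\xi u_iw_j$. This increment has mean zero, modulus $O(\alpha^2)$, and conditional variance $O(\alpha^2/D)$.

For a cross pair $u,v$, use primes for the data of the second basis. The inner product changes by
$$\Delta=\xi u_i\langle w,v\rangle+\bar\xi'\bar v_i\langle u,w'\rangle+\xi\bar\xi'u_i\bar v_i\langle w,w'\rangle-u_i\bar v_i(1+\xi w_i)\overline{(1+\xi'w_i')}.$$
Its conditional mean is $-\langle u,v\rangle/D'=O(D^{-3/2})$. Also
$$|\Delta|=O\big((|u_i|+|v_i|)/\sqrt D+|u_iv_i|\big)=O(\alpha^2).$$
Since $u$ and $v$ are unit vectors, condition 3 gives $\mathbb E|\Delta|^2=O(D^{-2})$.

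If a step deletes a vector or coordinate involved in one of these quantities, apply the same increment formula in that step and then freeze the quantity. All the estimates remain valid.

Subtract the conditional means and apply (T4) to the real and imaginary parts of the $O(D^4)$ quantities. With positive probability, all entries change by $O(\tau\alpha)$ and all cross inner products by $O(\tau/\sqrt D)$, throughout the process. For small $\tau_0$, the process then never stops early. ∎

**Theorem V.2.** *Fix $n\ge3$. For every large $d$, there are $k=(1+o(1))d^{1-1/n}$ orthonormal bases of $\mathbb C^d$ that are $k$-sparse and $O(d^{-1/(5n)})$-unbiased.*

*Proof.* Let $q$ be the least prime with $D=q^n\ge d$. By [15], $h=D-d=O(Dq^{-0.475})$. The bases of Theorem IV.2 satisfy the hypotheses of Lemma V.1 with $k=q^{n-1}$ and $\alpha=k^{-1/2}$. Since $\alpha^2\sqrt D\le q^{-1/2}$, we get $\tau=O(q^{-1/5})$. ∎

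**Corollary V.3.** *For every $N$ there is a real orthogonal matrix of order $N$ whose entries all have modulus $(1+o(1))/\sqrt N$.*

*Proof.* Paley's constructions give a Hadamard matrix of order $D=2(p+1)$ for each odd prime $p$. Choose one with $0\le D-N=O(N/\log^2N)$. Apply Lemma V.1 to this single basis, with $\alpha=D^{-1/2}$. ∎

## VI. Construction for General Sizes: The Real Case

We construct $s$ real families of bases with a common index set. For each cross pair of indices, only one family has a significant inner product. Mixing the families by a flat orthogonal matrix then preserves flatness. The freedom in choosing $s$ lets us reach every dimension.

### A. Sign functions with nearly disjoint spectra

Let $X$ be an $\mathbb F_3$-vector space with a nondegenerate symmetric bilinear form, and put
$$\hat g(\xi)=|X|^{-1/2}\sum_xg(x)e_3(x\cdot\xi).$$
This transform is an isometric involution on the real even functions.

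The first lemma uses the binary rounding method of [17].

**Lemma VI.1.** *Let $g:X\to[-1,1]$ be even, and let the mean of $1-|g|$ be at most $\delta>0$. There is an even $\theta:X\to\{\pm1\}$ with $\|\hat\theta-\hat g\|_\infty=O(\delta^{1/3})$, such that $\theta=g$ wherever $|g|=1$.*

*Proof.* Let $N=|X|$. Write $g=\epsilon(1-2u)$, where $\epsilon$ and $u$ are even, $\epsilon=\pm1$ and $0\le u\le1/2$. Then $\sum u\le\delta N$. Rounding down with negligible error, we may assume that $u$ takes dyadic rational values.

Suppose all values are multiples of $2^{-j}$, with $j\ge1$. At most $2^j\delta N$ orbits $\{\pm x\}$ carry an odd multiple. By (T3) and the bound $\sqrt{t\log(2/t)}=O(t^{1/3})$, there is an even sign function $z$ on these orbits with
$$\|\widehat{\epsilon z}\|_\infty=O\big((2^j\delta)^{1/3}\big).$$
Replacing $z$ by $-z$ if necessary, assume $\sum z\le0$. Now replace $u$ by $u+2^{-j}z$. Its values become multiples of $2^{1-j}$ in $[0,1]$, its zeros remain zeros, and its sum does not increase.

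At the end $u$ takes values in $\{0,1\}$. The total change in $\hat g$ is $O\big(\sum_j2^{-j}(2^j\delta)^{1/3}\big)=O(\delta^{1/3})$. ∎

**Lemma VI.2.** *Let $s\equiv11\pmod{12}$ be prime and let $\eta>0$. There are a space $X$ of even dimension, a partition $X=\bigsqcup_{y\in\mathbb F_s}X_y$, and even functions $\theta_y:X\to\{\pm1\}$ such that*
$$\Big||\hat\theta_y(\xi)|-\sqrt s\,\mathbf 1[\xi\in X_y]\Big|\le\eta\qquad\text{for all }y,\xi.$$

*Proof.* Let $L$ be the Legendre symbol modulo $s$, so that $L(-1)=-1$ and $L(3)=1$. Fix a small $\delta>0$. Choose an odd prime $r>1/\delta$ with $L(r)=-1$. Put $v=sr$ and
$$H=\{h\in(\mathbb Z/v)^*:L(h)=1\}.$$
This subgroup has even order and contains $3$.

*Step 1: a Fourier multiplier with adjustable phase.* Take $q_0=3^f\equiv1\pmod v$ and a character $\chi$ of order $v$ as in (T1). Since $v$ is odd, $\chi(-1)=1$. Set
$$\rho=\prod_{h\in H}\frac{G(\chi^h)}{\sqrt{q_0}},\qquad|\rho|=1.$$
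Write $((x))=\{x\}-\frac12$. Since $3\in H$, (T1) gives
$$\mathrm{ord}\,\rho=f\sum_{h\in H}((h/v))=\frac f2\sum_{h\in(\mathbb Z/v)^*}L(h)((h/v))=\frac f2\big(1-L(r)\big)\sum_{h=1}^{s-1}\frac{L(h)h}s.$$
For the last equality, sum over all $h$ modulo $v$ using $\sum_{j=0}^{r-1}((x+j/r))=((rx))$, and subtract the multiples of $r$.

The integer $\sum L(h)h$ has the parity of $s(s-1)/2$, which is odd. Thus $\mathrm{ord}\,\rho\ne0$, so $\rho$ is not a root of unity. Passing to $\mathbb F_q$ with $q=q_0^l$ replaces $\rho$ by $\rho^l$. We can therefore bring $\rho$ arbitrarily close to any point of the unit circle, with $q$ arbitrarily large.

Factor $\chi=\chi_1\chi_2$ into characters of orders $s$ and $r$. For $\alpha\in\mathbb F_s$ and $\beta\in\mathbb F_r^*$, define on $\mathbb F_q^H$
$$\Phi_{\alpha,\beta}(x)=\prod_{h\in H}(\chi_1^\alpha\chi_2^\beta)^h(x_h).$$
Every factor is a nontrivial character. Using the trace form, (T1) gives
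$$\hat\Phi_{\alpha,\beta}=\rho^{L(\alpha)}\,\overline{\Phi_{\alpha,\beta}}.\tag{6}$$
Indeed, for $\alpha\ne0$ the exponents of $\chi$ run over $H$ or $-H$, according to the sign of $L(\alpha)$. For $\alpha=0$ the Gauss sums occur in conjugate pairs.

On $(\mathbb F_q^*)^H$ we have $\Phi_{\alpha,\beta}=e_s(\alpha c)e_r(\beta c')$, where $(c,c')$ is an even surjective homomorphism onto $\mathbb F_s\times\mathbb F_r$.

*Step 2: combining the multipliers.* Choose an odd $t\ge3$ with $s^{1-t/2}\le\delta$, and let $\Gamma=\mathbb F_s^t$. For each $a\in\Gamma$, take a space from Step 1, with data $q_a,\rho_a,c_a,c_a'$. Let $X$ be the product of these spaces. Its dimension is even because $|H|$ is even.

On the set $X^*$ of points with no zero field coordinate, put $\mathbf c=\sum_ac_aa$ and $\mathbf c'=\sum_ac_a'$. The pair $(\mathbf c,\mathbf c')$ is uniformly distributed on $\Gamma\times\mathbb F_r$. For a function $F$ on $\Gamma$, define
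$$F^\sharp=F(\mathbf c)\Big(\frac{\mathbf c'}r\Big)\ \text{ on }X^*,\qquad F^\sharp=0\ \text{ elsewhere}.$$
The Legendre symbol modulo $r$ is a combination of nontrivial additive characters. Hence (6) shows that $\widehat{F^\sharp}$ equals $(RF)(-\mathbf c)\big(\frac{-\mathbf c'}r\big)$ on $X^*$ and vanishes elsewhere. Here $R$ is the operator that multiplies the character $z\mapsto e_s(\mu\cdot z)$ of $\Gamma$ by $\prod_a\rho_a^{L(a\cdot\mu)}$. In particular,
$$\|\widehat{F^\sharp}\|_\infty\le\|RF\|_\infty.\tag{7}$$

Suppose $\epsilon:\Gamma\to\mathbb R$ satisfies $\epsilon(b\mu)=L(b)\epsilon(\mu)$ for $b\in\mathbb F_s^*$. Insert its Fourier expansion into
$$\epsilon(\mu)=\frac1{s-1}\sum_bL(b)\epsilon(b\mu),$$
and take real parts. This expresses $\epsilon$ as a real combination of the functions $\mu\mapsto L(a\cdot\mu)$. By Step 1, the multiplier of $R$ can therefore be made arbitrarily close to $e^{i\pi\epsilon(\mu)/2}$.

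*Step 3: choosing the multiplier.* Write $z=(z_0,z')\in\mathbb F_s\times\mathbb F_s^{t-1}$, and likewise $\mu=(\mu_0,\mu')$. Let $P_j$ be the quadratic character of $\mathbb F_{s^j}$, viewed on $\mathbb F_s^j$ through any linear identification. Put
$$F_y(z)=\sqrt s\,\mathbf 1[z_0=y]\,P_{t-1}(z').$$
Expand $F_0$ and $P_t$ in the characters of $\Gamma$.

- For $\mu'=0$, the coefficient of $F_0$ vanishes.
- For $\mu'\ne0$, both coefficients have modulus $s^{-t/2}$.
- Since $t-1$ is even, the coefficient of $F_0$ is real and is unchanged under $\mu\mapsto b\mu$.
- Since $t$ is odd, the coefficient of $P_t$ is imaginary and is multiplied by $L(b)$ under $\mu\mapsto b\mu$.

So for $\mu'\ne0$, the coefficient of $P_t$ is $i\epsilon(\mu)=e^{i\pi\epsilon(\mu)/2}$ times that of $F_0$, with $\epsilon(\mu)=\pm1$. Setting $\epsilon=0$ for $\mu'=0$ gives a function of the kind allowed in Step 2.

This multiplier sends $F_0$ to $P_t$ minus at most $s$ terms of modulus $s^{-t/2}$. The operator $R$ commutes with translations. We can thus arrange that $\|RF_y\|_\infty\le1+2\delta$ for all $y$, with the $q_a$ so large that $|X^*|\ge(1-\delta)|X|$.

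*Step 4: rounding.* The even functions $F_y^\sharp$ take the values $0,\pm\sqrt s$ and have disjoint supports of equal size. The uncovered set $Z$ has density at most $s^{1-t}+1/r+\delta\le3\delta$.

Lemma VI.1, applied to $g=1-\mathbf 1_Z$, gives an even sign function $z$ on $Z$ with $\|\hat z\|_\infty=O(\delta^{1/3})$. Put $\sigma_0=F_0^\sharp+\sqrt s\,z$, and $\sigma_y=F_y^\sharp$ for $y\ne0$. The supports $X_y$ of these functions partition $X$.

By (7), $\|\hat\sigma_y\|_\infty\le1+\delta'$ with $\delta'=O(\sqrt s\,\delta^{1/3})$. So $g_y=\hat\sigma_y/(1+\delta')$ takes values in $[-1,1]$. By Parseval's identity,
$$\mathrm{mean}\,|g_y|\ge\mathrm{mean}\,g_y^2\ge\frac{1-3\delta}{(1+\delta')^2}.$$
Lemma VI.1 now gives even sign functions $\theta_y$ with $\hat\theta_y=\sigma_y/(1+\delta')+O(\delta'^{1/3})$. Taking $\delta$ small enough completes the proof. ∎

### B. Families of bases with a common index set

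To fill spare dimensions we use the construction of [1] with $r=2$, restricted to subsets of the plane.

**Lemma VI.3.** *Let $D\ge144h$, and suppose that $h=1$ or that $D$ is a power of $3$. There are $h$ identically indexed families $(z^l_{b,i})$, each consisting of $D$ orthonormal bases of $\mathbb R^D$ that are $\sqrt D$-sparse, such that*
$$\sum_{l=1}^h|\langle z^l_{b,i},z^l_{b',i'}\rangle|\le48\sqrt{h/D}\qquad(b\ne b').$$

*Proof.* Let $P$ be a power of $3$ in $[2\sqrt{hD},6\sqrt{hD}]$. Then $t=\lfloor D/P\rfloor$ satisfies $t\ge\sqrt{D/h}/12$ and $h(t+1)\le P$. Give each family its own $D$ points of $\mathbb F_P^2$, namely $t$ full columns and $D-tP$ points of one further column.

Bases are indexed by pairs $(a_2,a_1)$, of which there are $P^2\ge D$. The graphs $y=a_2x^2+a_1x+c$ split each point set into blocks of size $t$ or $t+1$. On each block place the discrete cosine basis, whose entries are at most $\sqrt{2/t}$ in modulus.

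If $h>1$ then $P\mid D$, so all blocks have size $t$. Equal indices can then be assigned to the same graph in every family. Two distinct graphs share at most two points, so the sum is at most $4/t$. ∎

Fix an odd $n\ge1$. Let $k_0=q^{n-1}$ if $n\ge3$, and $k_0=q$ if $n=1$.

**Lemma VI.4.** *Let $s\equiv11\pmod{12}$ be prime. Let $m$ be a power of $9$ that is large in terms of $s$, and let $q$ be a power of $9$ that is large in terms of $m$. Put $d_1=mq^n$.*

*There are $s$ identically indexed families $(u^y_{b,i})$, each consisting of $k_0$ orthonormal bases of $\mathbb R^{d_1}$ that are $mk_0$-sparse, with the following property. Every cross pair of indices has a $y_0$ for which*
$$\sum_y\Big|\sqrt{d_1}\,|\langle u^y_{b,i},u^y_{b',i'}\rangle|-\sqrt s\,\mathbf 1[y=y_0]\Big|\le1.\tag{8}$$

*Proof.* Take $X$ and $\theta_y$ from Lemma VI.2, with $\eta=1/(10s)$. Write $m=|X|r^2$, and let $Y=\mathbb F_{r^2}$, with quadratic character $\chi_Y$.

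The even function $(\chi_Y+1/r)/(1+1/r)$ has Fourier transform of constant modulus $1/(1+1/r)$. By Lemma VI.1, there is an even $\kappa:Y\to\{\pm1\}$ with $|\hat\kappa|=1+O(r^{-1/3})$ everywhere.

Let $\chi$ be the quadratic character of $\mathbb F_q$. We choose $\mathbb F_3$-linear injections $\iota_y:X\oplus Y\to\mathbb F_q$, all equal on $X$, such that
$$\chi(\iota_y(x,z))=\theta_y(x)\kappa(z)\qquad(z\ne0).\tag{9}$$
To do so, start from any injection of $X$ and adjoin basis vectors of $Y$ one at a time. By (T2), the image of the new vector can be chosen to give the required signs on its coset of the previous subspace. The opposite coset is then also correct, since both sides of (9) are even.

Let $\phi^\lambda_{b,e}$ denote the vectors of Theorem IV.2 or Remark IV.3, where $b$ indexes the basis and $e$ the vector. Then $\phi^{-\lambda}_{b,e}=\overline{\phi^\lambda_{b,e}}$. For $\lambda=0$, use real bases from Lemma VI.3 with $h=1$ and $D=q^n$. For $\gamma\in X\oplus Y$, define
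$$u^y_{b,(e,\gamma)}=m^{-1/2}\Big(e_3(\gamma\cdot a)\,\phi^{\iota_y(a)}_{b,e}\Big)_{a\in X\oplus Y}.$$
These vectors lie in the real space $\{(f_a):f_{-a}=\bar f_a\}$, which has dimension $d_1$. As coordinates we use $f_0$, together with $\sqrt2\,\mathrm{Re}f_a$ and $\sqrt2\,\mathrm{Im}f_a$ for one $a$ from each pair $\pm a\neq0$. Each vector has at most $mk_0$ nonzero coordinates. For fixed $y$ and $b$, the vectors form an orthonormal basis.

Consider a cross pair of indices. By (5) and (9), its inner product in family $y$, multiplied by $\sqrt{d_1}$, is
$$\pm m^{-1/2}\sum_{a=(x,z)}\theta_y(x)\kappa(z)\,e_3\big((\gamma-\gamma')\cdot a\big)\psi\big(\iota_y(a)j\big)+O\big(|X|/\sqrt m\big).$$
The error accounts for the $|X|$ terms with $z=0$.

The product of the last two factors in the sum is a character $e_3(x\cdot\xi+z\cdot\zeta_y)$. The frequency $\xi$ does not depend on $y$, because the maps $\iota_y$ agree on $X$. The expression is therefore
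$$\pm\hat\theta_y(\xi)\hat\kappa(\zeta_y)+O\big(|X|/\sqrt m\big).$$
For large $m$, (8) holds with $y_0$ defined by $\xi\in X_{y_0}$. ∎

### C. Reaching every dimension

**Theorem VI.5.** *Let $0<\varepsilon<1$. Let $\sigma=1$, or let $\sigma=1-1/n$ for an odd $n\ge3$. There are $c,C>0$ such that, for every large $d$, the space $\mathbb R^d$ has at least $cd^\sigma$ orthonormal bases that are $Cd^\sigma$-sparse and $\varepsilon$-unbiased.*

*In particular, the largest number of $\varepsilon$-unbiased bases of $\mathbb R^d$ is $\Theta_\varepsilon(d)$.*

*Proof.* Take $n=1$ if $\sigma=1$, and fix a small $\eta>0$. Choose $x_0\ge1/\eta$ so large that the following hold for every real $x\ge x_0$.

1. There is a prime $s\equiv11\pmod{12}$ with $(1-\eta)x\le s\le x-2$.
2. There are orthogonal matrices of orders $\lfloor x\rfloor$ and $\lfloor x\rfloor+1$ whose entries have modulus $(1\pm\eta)/\sqrt x$ (Corollary V.3).

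Fix one value of $m$ that works in Lemma VI.4 for all such primes $s\le9^nx_0$.

Given a large $d$, choose a power $q$ of $9$ such that $x=d/d_1$ lies in $[x_0,9^nx_0)$, where $d_1=mq^n$. Choose $s$ as in item 1 and put $h=\lfloor x\rfloor-s-1$. Then $1\le h\le\eta x$, and
$$\mathbb R^d=(\mathbb R^{d_1})^s\oplus(\mathbb R^{d_1})^h\oplus\mathbb R^{D},\qquad d_1\le D<2d_1.$$
In the first summand use the families of Lemma VI.4. In the second use the $h$ families of Lemma VI.3, and in the third use that lemma with a single family. Keep $k_0$ bases from each family. Divide the $D$ vector indices of the third summand into $d_1$ groups of size one or two.

For each basis index $b$ and each $i\le d_1$, list the $s$ vectors with index $(b,i)$ from the first summand, the $h$ from the second, and the $i$-th group from the third. This is an orthonormal list of length $\lfloor x\rfloor$ or $\lfloor x\rfloor+1$. Replace it by the linear combinations given by the rows of a matrix from item 2. As $i$ varies, we obtain an orthonormal basis of $\mathbb R^d$.

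In a cross inner product, the family $y_0$ from (8) contributes a term of modulus
$$\frac{1+O(\eta)}x\cdot\frac{\sqrt s+O(1)}{\sqrt{d_1}}=\frac{1+O(\sqrt\eta)}{\sqrt d}.$$
By (8) and Lemma VI.3, all other contributions have total modulus at most
$$\frac2x\cdot\frac{1+48\sqrt h+4\cdot48}{\sqrt{d_1}}=\frac{O(\sqrt\eta)}{\sqrt d}.$$
The implied constants are absolute. So the bases are $\varepsilon$-unbiased once $\eta$ is small enough.

There are $k_0=q^{n\sigma}=\Theta(d^\sigma)$ bases. Each vector has at most $smk_0+(h+3)\sqrt{d_1}=O(d^\sigma)$ nonzero entries. The last assertion follows from the case $\sigma=1$ and (2). ∎

## VII. Conclusion

In dimensions that are powers of two, the number of MUBs with $k$ nonzero entries per vector has order $k$ throughout the range $\sqrt{2d}\le k\le d/2$. Approximately unbiased bases reach the same trade-off in every large dimension, at the densities listed in Theorems V.2 and VI.5. In every large real dimension, the number of $\varepsilon$-unbiased bases has the optimal linear order.

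Some questions remain open. For $k=o(d)$, Theorem III.1 bounds the number of $k$-sparse $\varepsilon$-unbiased bases by $O(k)$ only when $\varepsilon$ is small compared with $d/k^2$. Our sparse families for general sizes thus match the bound for exact MUBs, but we have not shown them to be optimal among approximate families. We have also not treated the remaining sparsity exponents in general dimensions. Finally, the constant $c$ in Theorem VI.5 is very small, and we do not know whether it can be made independent of $\varepsilon$.
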